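\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[On constant rank characterization of Lipschitz stability]{On constant rank characterization of Lipschitz stability for canonically perturbed problems with finitely many constraints in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider optimization problems in Banach spaces with $C^2$ data and finitely many equations and inequalities. We perturb the objective linearly and shift the right-hand sides, keeping the constraints locally consistent. With no constraint qualification, we prove that near a Karush--Kuhn--Tucker point three statements are equivalent: the mapping of stationary points is Lipschitz-like; it is single-valued and Lipschitz; a constant rank condition and a second-order condition hold. The constant rank condition already follows from H\"older continuity of any order greater than $1/2$. In Hilbert spaces, the relaxed constant rank constraint qualification turns out to be necessary and sufficient for the local Lipschitz continuity of the projection onto the perturbed constraint set.
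\end{abstract}
\maketitle

\section*{Introduction}

Whether solutions depend on the data in a Lipschitz way is a basic question of constrained optimization. Let $E$ be a real Banach space, let $I_0$, $I$ be a partition of $\{1,\dots,n\}$, and for $p\in\R^n$ let
\[
\F(p):=\{x\in E\mid h_i(x)=p_i,\ i\in I_0,\ \ h_i(x)\le p_i,\ i\in I\}.
\]
We study the set $S(v,p)$ of stationary (Karush--Kuhn--Tucker) points of the canonically perturbed problem
\begin{equation}\tag{P}\label{P}
\text{minimize }\ h_0(x)-\langle v,x\rangle\quad\text{s.t. }\ x\in\F(p),
\end{equation}
where $v\in E^*$, in a neighbourhood of a point $x_0\in S(0,0)$.

In finite dimensions the behaviour of the pair formed by a stationary point and its multiplier is well understood. By a theorem of Dontchev and Rockafellar \cite{DR}, the mapping of such pairs is Lipschitz-like (has the Aubin property) exactly when it is locally single-valued and Lipschitz, that is, under Robinson's strong regularity \cite{Rob80}. This requires the active gradients to be linearly independent.

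The stationary point alone can be stable when the gradients are dependent. The Mangasarian--Fromovitz constraint qualification (MFCQ) and the strong second-order sufficient condition give continuity \cite{Koj} and H\"older continuity of order $1/2$ \cite{Gfr}, but not Lipschitz continuity \cite{Rob82}. The latter is recovered by adding the constant rank constraint qualification of Janin \cite{Jan}, see \cite{Liu,RD}. For variational inequalities see \cite{PR} and, without MFCQ, \cite{Lu}. Under MFCQ, Klatte and Kummer \cite{KK05} characterized the single-valued Lipschitz behaviour of $S$ through its strict graphical derivative. They also showed that this behaviour is not determined by the derivatives of the data at $x_0$ up to any fixed order. A coderivative criterion for local minimizers is given in \cite{LPR}.

The relaxed constant rank constraint qualification (RCRCQ) is due to Minchenko and Stakhovski \cite{MS}. Bednarczuk, Le\'sniewski and Rutkowski \cite{BLR} used functional dependence to show that it implies the Abadie condition in Banach spaces. In \cite{BR} it is one of the assumptions ensuring Lipschitz continuity of projections onto moving polyhedra in Hilbert spaces. In all these works constant rank, where it appears, is a hypothesis.

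Our purpose is to show that it is also necessary, and to identify the families of gradients whose rank has to be constant. We impose no constraint qualification, so stability is understood relative to those $p$ for which the constraints have a solution near $x_0$ (Definition \ref{def:stab}).

The principal results are Theorems \ref{thm:nec} and \ref{thm:main}. The first one assumes only that the data have Lipschitz derivatives. It says that any modulus of continuity $o(\sqrt t)$ of $S$ forces constant rank of every family of gradients which carries approximate multipliers. The order $1/2$ is sharp. The second one says that, for $C^2$ data, $S$ is Lipschitz-like if and only if it is locally single-valued and Lipschitz, and if and only if this rank condition holds together with a second-order condition at $x_0$. Thus the Dontchev--Rockafellar equivalence holds for the stationary points themselves, with no independence assumption. In finite dimensions Theorem \ref{thm:main} also covers variational inequalities. Corollary \ref{cor:all} treats full neighbourhoods of parameters, Corollary \ref{cor:min} treats local minimizers, and Theorem \ref{thm:proj} characterizes RCRCQ by projections.

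The sufficiency part of Theorem \ref{thm:main} extends the results of \cite{Liu,Lu,PR,RD}, for canonical perturbations, to Banach spaces and to a weaker rank condition. To our knowledge the necessity of constant rank, the gap between the orders $1/2$ and $1$, and the equivalence of the two Lipschitz properties for general stationary points are new also for $E=\R^m$.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:cr} introduces the rank condition. Sections \ref{sec:nec} and \ref{sec:so} prove the necessity of the rank condition and of the second-order condition. Section \ref{sec:main} proves their sufficiency and states the characterization. Section \ref{sec:proj} deals with projections.

\section{Preliminary facts}\label{sec:prelim}

We work with a mapping $f:E\to E^*$; for problem \eqref{P}, $f=Dh_0$. Throughout the paper $f$ and $Dh_1,\dots,Dh_n$ are Lipschitz near $x_0$. A vector $\lambda\in\R^n$ is called \emph{signed} if $\lambda_i\ge0$ for $i\in I$. We put
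\[
G(x,\lambda):=f(x)+\sum_{i=1}^n\lambda_iDh_i(x),\qquad J(\lambda):=I_0\cup\{i\in I\mid\lambda_i>0\}.
\]
The set $S(v,p)$ consists of those $x\in\F(p)$ which have a \emph{multiplier}, i.e. a signed $\lambda$ with $G(x,\lambda)=v$ and $h_i(x)=p_i$ for $i\in J(\lambda)$. We fix $x_0\in S(0,0)$ and denote the set of its multipliers by $\Lambda$. Constraints inactive at $x_0$ have no local effect, so we assume that $h_i(x_0)=0$ for $i=1,\dots,n$.

We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, and $\|(v,p)\|:=\max\{\|v\|,|p|\}$. For an index set $J$ let $\one_J$ be its indicator vector, $h_J:=(h_i)_{i\in J}$, and
\[
a_i:=Dh_i(x_0),\qquad E_J:=\bigcap_{i\in J}\ker a_i,\qquad r_J(x):=\operatorname{rank}\{Dh_i(x),\ i\in J\}.
\]
We also put $E_2:=E_{I_0\cup I}$. The set $J$ is \emph{independent at $x$} if $r_J(x)$ equals its cardinality. A \emph{basis} of $J$ is a maximal subset independent at $x_0$. Note that $r_J(x)\ge r_J(x_0)$ near $x_0$.

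\begin{definition}\label{def:stab}
Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)\to0$ as $t\downarrow0$.
\begin{enumerate}[(a)]
\item $S$ is \emph{$\omega$-continuous} at $x_0$ if there are a neighbourhood $U$ of $x_0$ and $\delta>0$ with the following property. Whenever $\|(v,p)\|<\delta$, $\|(v',p')\|<\delta$, $x\in S(v,p)\cap U$ and $\F(p')\cap U\ne\emptyset$, there is $x'\in S(v',p')$ with
\[
\|x-x'\|\le\omega(\|(v-v',p-p')\|).
\]
If $\omega$ is linear, $S$ is called \emph{Lipschitz-like} at $x_0$.
\item $S$ is \emph{Lipschitz stable} at $x_0$ if there are $U$ and $\delta$ such that, on the set of all $(v,p)$ with $\|(v,p)\|<\delta$ and $\F(p)\cap U\neq\emptyset$, the set $S(v,p)\cap U$ is a single point $s(v,p)$ and $s$ is Lipschitz.
\end{enumerate}
\end{definition}

Both properties persist when $U$ is shrunk and $\delta$ is decreased accordingly.

\begin{definition}[\cite{BLR,MS}]
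The \emph{constant rank condition} (CRC) holds for $J$ if $r_J$ is constant near $x_0$. RCRCQ holds at $x_0$ if CRC holds for every $J\supset I_0$. MFCQ holds at $x_0$ if no nonzero signed $\nu$ satisfies $\sum_i\nu_ia_i=0$.
\end{definition}

We use functional dependence in the following form, cf. \cite[Sections 3 and 4]{BLR}.

\begin{fact}\label{fact:dep}
Let $h_i$, $i\in J$, be of class $C^l$, $l\in\{1,2\}$, let CRC hold for $J$, and let $B$ be a basis of $J$. There are a local $C^l$ diffeomorphism $\Psi:\R^B\times E_J\to E$, with $\Psi(0)=x_0$ and $D\Psi(0)(0,\eta)=\eta$, and $C^l$ functions $g_i$ such that
\[
h_B(\Psi(\xi,\eta))=\xi,\qquad h_i(\Psi(\xi,\eta))=g_i(\xi),\quad i\in J.
\]
In particular, $h_i=g_i\circ h_B$ near $x_0$.
\end{fact}

Indeed, let $\Psi$ be the local inverse of $x\mapsto(h_B(x),\pi(x-x_0))$, where $\pi$ is a continuous linear projection onto $E_J$. By CRC, $Dh_i(x)$ is a combination of $Dh_j(x)$, $j\in B$, so $h_i\circ\Psi$ does not depend on $\eta$.

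The next fact is Carath\'eodory's theorem for cones, applied modulo a subspace.

\begin{fact}\label{fact:car}
Let $b_1,\dots,b_n$ be vectors such that $b_i$, $i\in J_0$, are linearly independent. Every sum $\sum_i\alpha_ib_i$ equals a sum $\sum_i\alpha_i'b_i$ in which the vectors $b_i$, $i\in J_0\cup\{j\mid\alpha_j'\ne0\}$, are linearly independent and, for $i\notin J_0$, either $\alpha_i'=0$ or $\alpha_i'\alpha_i>0$.
\end{fact}

\begin{fact}[\cite{FP}]\label{fact:P}
If all principal minors of a square matrix $M$ are positive and $\alpha_i(M\alpha)_i\le0$ for all $i$, then $\alpha=0$.
\end{fact}

\begin{fact}[see \cite{AHM}]\label{fact:akkt}
Let $\dim E<\infty$ and let $x$ be a local minimizer of a $C^1$ function $q$ on $\F(p)$. There are $x_k\to x$ and signed $\lambda^k$, vanishing on the constraints inactive at $x$, such that $Dq(x_k)+\sum_i\lambda_i^kDh_i(x_k)\to0$.
\end{fact}

\section{Constant rank condition and Lagrange multipliers}\label{sec:cr}

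Here we single out the index sets which matter for stability.

\begin{definition}\label{def:CR}
A set $J\supset I_0$ is \emph{supporting} if $J\supset J(\lambda)$ for some $\lambda\in\Lambda$. It is \emph{asymptotically supporting} if there are points $x_k$ and signed vectors $\lambda^k$ such that
\begin{equation}\label{eq:as}
x_k\to x_0,\qquad J(\lambda^k)\subset J,\qquad G(x_k,\lambda^k)\to0.
\end{equation}
We say that condition (CR) holds if CRC holds for every asymptotically supporting set.
\end{definition}

Supporting sets are asymptotically supporting. RCRCQ implies (CR), and the two conditions coincide if $0\in\Lambda$.

\begin{remark}\label{rem:mfcq}
Under MFCQ the vectors $\lambda^k$ in \eqref{eq:as} are bounded, so every asymptotically supporting set is supporting. Condition (CR) then says that, for each $\lambda\in\Lambda$, RCRCQ holds once the inequalities with $\lambda_i>0$ are regarded as equations. For related sufficient conditions cf. \cite{PR}.
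\end{remark}

\begin{lemma}\label{lem:min}
Let $J$ be a minimal asymptotically supporting set. Suppose that every sequence satisfying \eqref{eq:as} has $r_J(x_k)=r_J(x_0)$ for large $k$. Then $J$ is supporting, and CRC holds for $J$ and for $I_0$.
\end{lemma}

\begin{proof}
Take a sequence satisfying \eqref{eq:as}. We claim that, for large $k$,
\begin{equation}\label{eq:norel}
\sum_{i\in J}\beta_iDh_i(x_k)=0\quad\Longrightarrow\quad\beta_i=0,\ i\in J\cap I.
\end{equation}
Otherwise, for infinitely many $k$, we can subtract a multiple of such a $\beta$ from $\lambda^k$ so that the result is signed and vanishes at some $j\in J\cap I$. This does not change $G(x_k,\lambda^k)$. Some $j$ occurs infinitely often, so $J\setminus\{j\}$ is asymptotically supporting, a contradiction.

Let $B$ be a basis of $J$. By the assumption on ranks, for large $k$ we have $G(x_k,\lambda^k)=G(x_k,\mu^k)$ with $\mu^k$ vanishing outside $B$. The sequence $\mu^k$ is bounded because $B$ is independent at $x_0$. By \eqref{eq:norel}, $\mu^k$ agrees with $\lambda^k$ on $I$, so it is signed. Any cluster point belongs to $\Lambda$, hence $J$ is supporting.

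Consequently, every sequence $x_k\to x_0$ satisfies \eqref{eq:as} with a constant $\lambda^k$. This gives CRC for $J$. By \eqref{eq:norel}, $r_J-r_{I_0}$ equals the cardinality of $J\cap I$ near $x_0$, so CRC holds for $I_0$.
\end{proof}

In particular, (CR) implies that all asymptotically supporting sets are supporting and that CRC holds for $I_0$.

\begin{remark}\label{rem:del}
Let CRC hold for $I_0$ and let $B_0$ be a basis of $I_0$. By Fact \ref{fact:dep}, $h_i=g_i\circ h_{B_0}$ near $x_0$ for $i\in I_0\setminus B_0$. The corresponding equations only require $p_i=g_i(p_{B_0})$, with $g_i$ Lipschitz, and they do not enlarge the span of the gradients. Deleting them affects neither (CR) nor the properties of Definition \ref{def:stab}, except that $\omega(t)$ becomes $\omega(Ct)$. After this deletion $I_0$ is independent at $x_0$.
\end{remark}

When $I_0$ is independent at $x_0$, we call $\lambda\in\Lambda$ \emph{basic} if $J(\lambda)$ is independent at $x_0$. There are finitely many basic multipliers. By Fact \ref{fact:car}, every supporting set contains $J(\lambda)$ for some basic $\lambda$.

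\begin{lemma}\label{lem:bdd}
Let (CR) hold and let $I_0$ be independent at $x_0$. There are $\varepsilon,C>0$ with the following property. If $\lambda$ is signed, $\|x-x_0\|<\varepsilon$ and $\|G(x,\lambda)\|<\varepsilon$, then there are a signed $\mu$ and a basic $\bar\lambda$ such that $J(\mu)$ is independent at $x_0$ and
\begin{gather*}
G(x,\mu)=G(x,\lambda),\qquad J(\bar\lambda)\subset J(\mu)\subset J(\lambda),\\
|\mu-\bar\lambda|\le C(\|x-x_0\|+\|G(x,\lambda)\|).
\end{gather*}
\end{lemma}

\begin{proof}
Fact \ref{fact:car} gives a signed $\mu$ with $G(x,\mu)=G(x,\lambda)$ such that $J(\mu)\subset J(\lambda)$ is independent at $x$. There are finitely many index sets, so for small $\varepsilon$ the set $J(\mu)$ must be asymptotically supporting. It is therefore supporting and, by (CR), independent at $x_0$. Choose a basic $\bar\lambda$ with $J(\bar\lambda)\subset J(\mu)$. The estimate follows from
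\[
\sum_{i\in J(\mu)}(\mu_i-\bar\lambda_i)Dh_i(x)=G(x,\mu)-G(x,\bar\lambda)
\]
and $\|G(x,\bar\lambda)\|=O(\|x-x_0\|)$.
\end{proof}

\section{Necessity of the constant rank condition}\label{sec:nec}

In this section we deduce (CR) from stability. The idea is as follows. If the active gradients are independent only up to a margin $\sigma$, a suitable shift of size $\sigma^2$ moves their common level set by a distance of order $\sigma$. A stationary point which moves by $o(\sigma)$ must then release a constraint. But over such a short distance its multipliers hardly change, so they cannot drop to zero.

\begin{lemma}\label{lem:core}
Let $S$ be $\omega$-continuous at $x_0$, with $U,\delta$ as in Definition \ref{def:stab} and $\omega(t)=o(\sqrt t)$. Let $x_k\to x_0$ and let $\lambda^k$ be signed. Suppose that $J(\lambda^k)\subset J$, that $v_k:=G(x_k,\lambda^k)$ satisfies $\|v_k\|<\delta$, and that $r_J(x_k)>r_J(x_0)$ for all $k$. Put
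\[
\sigma_k:=\min\Big\{\Big\|\sum_{i\in J}\nu_iDh_i(x_k)\Big\|\ \Big|\ \nu\in Dh_J(x_k)(E),\ |\nu|_2=1\Big\}>0.
\]
Then $\sigma_k\to0$. Moreover, for large $k$ there are $q^k\in\R^n$ and $x_k'\in S(v_k,q^k)$ such that $\|x_k'-x_k\|=o(\sigma_k)$ and the constraints of $\F(q^k)$ active at $x_k'$ form a proper subset of $J$.
\end{lemma}

\begin{proof}
The space $R_k:=Dh_J(x_k)(E)$ has larger dimension than $Dh_J(x_0)(E)$, so it contains a unit vector orthogonal to the latter. Hence $\sigma_k\le\|Dh_J(x_k)-Dh_J(x_0)\|\to0$.

Let $\nu^k$ attain the minimum. The image of the unit ball under $Dh_J(x_k)$ is convex, and its support function is at least $\sigma_k$ on the unit sphere of $R_k$. It thus contains the open ball of $R_k$ of radius $\sigma_k$, and there is $d_k$ with
\[
\|d_k\|\le2,\qquad Dh_J(x_k)d_k=\sigma_k\nu^k.
\]
Choose $\kappa>0$ such that, for $x,y$ near $x_0$,
\begin{equation}\label{eq:taylor}
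|h_J(y)-h_J(x)-Dh_J(x)(y-x)|_2\le\kappa\|y-x\|^2.
\end{equation}
Put $c:=1/(8\kappa)$ and $y_k:=x_k+c\sigma_kd_k$. Define $p^k_J:=h_J(x_k)$, $q^k_J:=h_J(y_k)$, and $p_i^k=q_i^k:=\delta/2$ for $i\notin J$. For large $k$ we have $|p^k|,|q^k|<\delta$, $x_k\in S(v_k,p^k)\cap U$ and $y_k\in\F(q^k)\cap U$. By \eqref{eq:taylor},
\[
|q^k-p^k|\le2c\sigma_k^2,\qquad\langle\nu^k,q^k_J-p^k_J\rangle\ge c\sigma_k^2/2.
\]
Hence there is $x_k'\in S(v_k,q^k)$ with $\|x_k'-x_k\|\le\omega(2c\sigma_k^2)=o(\sigma_k)$. Again by \eqref{eq:taylor},
\[
\langle\nu^k,h_J(x_k')-p_J^k\rangle\le\sigma_k\|x_k'-x_k\|+\kappa\|x_k'-x_k\|^2=o(\sigma_k^2).
\]
Thus $h_J(x_k')\ne q^k_J$ for large $k$. The constraints outside $J$ are inactive because $x_k'\to x_0$.
\end{proof}

\begin{theorem}\label{thm:nec}
Let $E$ be a Banach space and let $f$ and $Dh_1,\dots,Dh_n$ be Lipschitz near $x_0\in S(0,0)$. If $S$ is $\omega$-continuous at $x_0$ with $\omega(t)=o(\sqrt t)$, then (CR) holds.
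\end{theorem}

\begin{proof}
\emph{Step 1.} Let $J$ be a minimal asymptotically supporting set and take a sequence satisfying \eqref{eq:as}. If $r_J(x_k)>r_J(x_0)$ along a subsequence, then the points $x_k'$ of Lemma \ref{lem:core} and their multipliers show that a proper subset of $J$ is asymptotically supporting. This is impossible, so Lemma \ref{lem:min} applies. Therefore every asymptotically supporting set is supporting and CRC holds for $I_0$. By Remark \ref{rem:del} we may assume that $I_0$ is independent at $x_0$.

\emph{Step 2.} Suppose that $J$ is supporting and $r_J(x_k)>r_J(x_0)$ for some $x_k\to x_0$. Choose a basic $\lambda$ with $J(\lambda)\subset J$ and extend $J(\lambda)$ to a basis $B$ of $J$. Along a subsequence there is $j\in J\setminus B$ such that $B\cup\{j\}$ is independent at every $x_k$. Replace $J$ by $B\cup\{j\}$. Then $Dh_J(x_k)(E)=\R^J$.

Fix $\varepsilon>0$ so small that $\mu:=\lambda+\varepsilon\one_{J\cap I}$ satisfies $\|G(x_0,\mu)\|<\delta$, and apply Lemma \ref{lem:core} with $\lambda^k=\mu$. Since $\|x_k'-x_k\|=o(\sigma_k)$, for large $k$ we have
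\begin{equation}\label{eq:indep}
\Big\|\sum_{i\in J}\nu_iDh_i(x_k')\Big\|\ge\frac{\sigma_k}2|\nu|_2,\qquad\nu\in\R^J.
\end{equation}
A multiplier $\mu^k$ of $x_k'$ vanishes outside $J$ and at some index of $J\cap I$, so $|\mu^k-\mu|_2\ge\varepsilon$. As $G(x_k',\mu^k)=v_k=G(x_k,\mu)$, we obtain
\[
\frac{\varepsilon\sigma_k}2\le\|G(x_k',\mu^k)-G(x_k',\mu)\|=\|G(x_k,\mu)-G(x_k',\mu)\|=o(\sigma_k),
\]
a contradiction.
\end{proof}

The next example, based on a classical estimate for projections (cf. \cite{Dan}), shows that $o(\sqrt t)$ cannot be replaced by $O(\sqrt t)$.

\begin{example}\label{ex:sharp}
Let $E=\R^2$, $x_0=0$, $f(x)=x$, $I_0=\emptyset$, $h_1(x)=x_2$ and $h_2(x)=x_2+x_1^2$. Then $0\in\Lambda$ and (CR) fails for $J=\{1,2\}$. By convexity and Slater's condition, $S(v,p)$ is the projection of $v$ onto $\F(p)$, so it is nonexpansive in $v$. Let $x$, $x'$ be the projections of $v$ onto $\F(p)$, $\F(p')$, and let $t=|p-p'|$. We have $x'-(0,t)\in\F(p)$ and $x-(0,t)\in\F(p')$. Adding the two variational inequalities tested at these points gives $\|x-x'\|^2\le t(\|v-x\|+\|v-x'\|)$. Hence $S$ is $\omega$-continuous with $\omega(t)=C\sqrt t$.
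\end{example}

\section{Second-order condition}\label{sec:so}

From now on $f$ is of class $C^1$ and $h_1,\dots,h_n$ are of class $C^2$ near $x_0$. For $\lambda\in\Lambda$ let $L_\lambda:=D_xG(x_0,\lambda):E\to E^*$. We say that $L_\lambda$ is \emph{invertible on} a closed subspace $H$ if $u\mapsto(L_\lambda u)|_H$ is an isomorphism of $H$ onto $H^*$.

\begin{definition}
A multiplier $\lambda\in\Lambda$ is \emph{nonsingular} if $L_\lambda$ is invertible on $E_2$ and every solution $(u,\alpha)\in E\times\R^n$ of
\begin{equation}\label{eq:SO}
L_\lambda u+\sum_{i=1}^n\alpha_ia_i=0,\qquad u\in E_{J(\lambda)},\qquad\alpha_i\langle a_i,u\rangle\ge0,\ i\in I,
\end{equation}
has $u=0$. We say that condition (SO) holds if all $\lambda\in\Lambda$ are nonsingular.
\end{definition}

Systems of the form \eqref{eq:SO} come from the work of Klatte and Kummer \cite{KK02,KK05}. Under (CR), functional dependence reduces (SO) to finitely many multipliers.

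\begin{lemma}\label{lem:hess}
Let (CR) hold and let $\lambda,\lambda'\in\Lambda$, $J(\lambda')\subset J(\lambda)$. Then $L_\lambda u=L_{\lambda'}u$ for $u\in E_{J(\lambda)}$. In particular, if $\lambda'$ is nonsingular, so is $\lambda$.
\end{lemma}

\begin{proof}
Let $B$ be a basis of $J(\lambda)$. By Fact \ref{fact:dep}, the function $\varphi:=\sum_i(\lambda_i-\lambda_i')h_i$ equals $g\circ h_B$ with $g$ of class $C^2$. Since $D\varphi(x_0)=0$, we have $Dg(0)=0$. Thus
\[
\langle(L_\lambda-L_{\lambda'})u,w\rangle=D^2g(0)\big(Dh_B(x_0)u,Dh_B(x_0)w\big)=0
\]
for $u\in E_{J(\lambda)}$ and $w\in E$. The last assertion follows from $E_2\subset E_{J(\lambda)}\subset E_{J(\lambda')}$.
\end{proof}

Hence, under (CR), condition (SO) is not affected by the deletion described in Remark \ref{rem:del}, and afterwards it suffices to check it for basic multipliers.

Steps 2 and 3 of the next proof adapt the determinantal description of strong regularity, cf. \cite{DR,Rob80}, to the independent subsystems of the constraints.

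\begin{proposition}\label{prop:so}
Assume that $f=Dh_0$ or $\dim E<\infty$. Condition (SO) holds in each of the following cases:
\begin{enumerate}[(1)]
\item $S$ is Lipschitz-like at $x_0$;
\item $S$ is $\omega$-continuous at $x_0$ with $\omega(t)=o(\sqrt t)$, and $Df$, $D^2h_1,\dots,D^2h_n$ are Lipschitz near $x_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem \ref{thm:nec}, (CR) holds. We may assume that $I_0$ is independent at $x_0$ and that $\omega(t)\ge t$. Fix a basic $\lambda$ and put $J_0:=J(\lambda)$. For $B\supset J_0$ independent at $x_0$ define
\[
\Phi_B:E\times\R^B\to E^*\times\R^B,\qquad\Phi_B(x,\mu):=(G(x,\mu),h_B(x)),
\]
and $K_B:=D\Phi_B(x_0,\lambda)$. Let $p^B$ equal $0$ on $B$ and $\delta/2$ outside $B$. Since $h_B$ is a submersion, $\F(p)\cap U\ne\emptyset$ for all $p$ close to $p^B$. For such $p$ the constraints outside $B$ are inactive near $x_0$.

\emph{Step 1: $K_B$ is an isomorphism.} For small $t>0$ put $\mu^t:=\lambda+\sqrt t\,\one_{B\cap I}$ and $v^t:=G(x_0,\mu^t)$, so that $x_0\in S(v^t,p^B)$. Let $e=(e',e'')\in E^*\times\R^B$ be any unit vector. There is $x\in S(v^t+te',p^B+te'')$ with $\|x-x_0\|\le\omega(t)$. Its multiplier $\mu$ vanishes outside $B$, and the independence of $B$ gives $|\mu-\mu^t|\le C\omega(t)=o(\sqrt t)$, uniformly in $e$. So $\mu_i>0$ on $B\cap I$, all constraints in $B$ are active at $x$, and
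\[
\Phi_B(x,\mu)-\Phi_B(x_0,\mu^t)=te.
\]
Both arguments lie within $O(\sqrt t)$ of $(x_0,\lambda)$. On such a ball $\|D\Phi_B-K_B\|$ is $o(1)$ in case (1) and $O(\sqrt t)$ in case (2). In both cases
\[
\|K_B(x-x_0,\mu-\mu^t)-te\|=o(t)
\]
uniformly in $e$. Fixing a small $t$, we see that every unit vector lies within $1/2$ of the image under $K_B$ of one bounded set. By the usual iteration, $K_B$ is surjective.

It follows that $u\mapsto(L_\lambda u)|_{E_B}$ maps $E_B$ onto $E_B^*$. This map is injective if $\dim E<\infty$. If $f=Dh_0$, it is symmetric, so an element of its kernel is annihilated by its whole range and must be zero. Thus $L_\lambda$ is invertible on $E_B$, and $K_B$ is an isomorphism. Taking $B$ maximal shows that $L_\lambda$ is invertible on $E_2$.

\emph{Step 2: signs of determinants.} For $j\notin J_0$ let $u_j\in E_{J_0}$ be determined by $(L_\lambda u_j-a_j)|_{E_{J_0}}=0$. For $N\subset I\setminus J_0$ put
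\begin{equation}\label{eq:M}
M_N:=\big(\langle a_i,u_j\rangle\big)_{i,j\in N},\qquad\det M_\emptyset:=1.
\end{equation}
We show by induction that $\det M_N>0$ whenever $B:=J_0\cup N$ is independent at $x_0$.

If $K_B(u,\alpha)=(0,q)$ and $q$ vanishes on $J_0$, then $u=-\sum_{j\in N}\alpha_ju_j$ and $M_N\alpha_N=-q_N$. By Step 1, $M_N$ is therefore invertible. Fix $j\in N$. By Cramer's rule, the solution for $q=-\one_{\{j\}}$ has
\[
\alpha_j=\det M_{N\setminus\{j\}}/\det M_N,
\]
so it suffices to prove that $\alpha_j\ge0$.

Let $\mu:=\lambda+\varepsilon\one_{N\setminus\{j\}}$ and $v:=G(x_0,\mu)$, with $\varepsilon>0$ small. Then $\Phi_B$ and $\Phi_{B\setminus\{j\}}$ are local diffeomorphisms at $(x_0,\mu)$. For small $t>0$ there are $x_t\in S(v,p^B-t\one_{\{j\}})$ with multipliers $\mu(t)$ such that $(x_t,\mu(t))\to(x_0,\mu)$ as $t\downarrow0$. The constraints in $B\setminus\{j\}$ are active at $x_t$. If $\mu_j(t)=0$, the local injectivity of $\Phi_{B\setminus\{j\}}$ gives $x_t=x_0$, which violates $h_j(x_t)\le-t$. Hence $\mu_j(t)>0=\mu_j$ and
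\[
\Phi_B(x_t,\mu(t))=(v,-t\one_{\{j\}}).
\]
Differentiating the local inverse of $\Phi_B$ at $t=0$, and then letting $\varepsilon\downarrow0$, we get $\alpha_j\ge0$.

\emph{Step 3.} Let $(u,\alpha)$ solve \eqref{eq:SO}. By Fact \ref{fact:car} we may assume that $\alpha$ vanishes outside a set $J_0\cup N$ independent at $x_0$, where $N\subset I\setminus J_0$. Then $u=-\sum_{j\in N}\alpha_ju_j$ and
\[
\alpha_i(M_N\alpha_N)_i=-\alpha_i\langle a_i,u\rangle\le0,\qquad i\in N.
\]
By Step 2 and Fact \ref{fact:P}, $\alpha_N=0$, so $u=0$.
\end{proof}

\section{Lipschitz stability of stationary points}\label{sec:main}

We now show that (CR) and (SO) are sufficient. We begin in finite dimensions and then pass to Banach spaces by functional dependence. In both propositions we may assume that $I_0$ is independent at $x_0$.

\begin{proposition}\label{prop:fin}
Let $E=\R^m$. If (CR) and (SO) hold, then $S$ is Lipschitz stable at $x_0$.
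\end{proposition}

\begin{proof}
\emph{Step 1: the estimate.} We claim that there are $\varepsilon,C>0$ such that
\begin{equation}\label{eq:est}
\|x-x'\|\le C\|(v-v',p-p')\|
\end{equation}
whenever $x\in S(v,p)$, $x'\in S(v',p')$ and $\|x-x_0\|,\|x'-x_0\|,\|v\|,\|v'\|<\varepsilon$.

Otherwise there are $x_k\in S(v_k,p^k)$ and $x_k'\in S(v_k',q^k)$, with $x_k,x_k'\to x_0$ and $v_k,v_k'\to0$, such that
\[
t_k:=\|x_k-x_k'\|>0,\qquad\|(v_k-v_k',p^k-q^k)\|=o(t_k),\qquad\frac{x_k-x_k'}{t_k}\to u\ne0.
\]
By Lemma \ref{lem:bdd}, along a subsequence $x_k$ and $x_k'$ have multipliers $\lambda^k\to\lambda$ and $\mu^k\to\mu$, where $\lambda,\mu$ are basic and the sets $B:=J(\lambda^k)$, $B':=J(\mu^k)$ do not depend on $k$.

For $i\in B$ we have $h_i(x_k)-h_i(x_k')\ge p_i^k-q_i^k$, so $\langle a_i,u\rangle\ge0$. Likewise $\langle a_i,u\rangle\le0$ for $i\in B'$. In particular, $\langle a_i,u\rangle=0$ on $B\cap B'\supset I_0$. In the identity
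\[
\sum_i\lambda_i\langle a_i,u\rangle=-\langle f(x_0),u\rangle=\sum_i\mu_i\langle a_i,u\rangle
\]
all terms on the left are nonnegative and all terms on the right are nonpositive. Hence $u\in E_{J(\lambda)}$.

Put $\alpha^k:=(\lambda^k-\mu^k)/t_k$. By the above, $\alpha_i^k\langle a_i,u\rangle\ge0$ for all $i$. Moreover,
\[
\sum_i\alpha_i^kDh_i(x_k')=\frac{v_k-v_k'}{t_k}-\frac{G(x_k,\lambda^k)-G(x_k',\lambda^k)}{t_k}\longrightarrow-L_\lambda u.
\]
Apply Fact \ref{fact:car} with $J_0=J(\lambda)$. It preserves the sum and the sign conditions, and along a subsequence it makes $\alpha^k$ vanish outside a fixed set $J\supset J(\lambda)$ independent at $x_k'$. This set is supporting, so by (CR) it is independent at $x_0$. Thus $\alpha^k$ is bounded. For a cluster point $\alpha$, the pair $(u,\alpha)$ solves \eqref{eq:SO}, contradicting (SO).

\emph{Step 2: existence for a model problem.} Let
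\[
q(x):=\langle f(x_0),x-x_0\rangle+\frac\gamma2\|x-x_0\|^2,\qquad\hat f:=Dq,
\]
and let $\hat S$ be defined with $\hat f$ in place of $f$. Since $\hat f(x_0)=f(x_0)$, the set $\Lambda$ and condition (CR) are unchanged. Choose $\gamma$ so large that $\gamma\,\mathrm{Id}+\sum_i\lambda_iD^2h_i(x_0)$ is positive definite for every basic $\lambda$. Pairing \eqref{eq:SO} with $u$ and using Lemma \ref{lem:hess}, we get (SO) for $\hat f$. So Step 1 and Lemma \ref{lem:bdd} apply to $\hat f$, with a common $\varepsilon$.

Fix a basic $\lambda$. There are $c>0$ and $\rho\in(0,\varepsilon)$ such that
\[
q(x)\ge q(x)+\sum_i\lambda_i(h_i(x)-p_i)\ge c\|x-x_0\|^2-\sum_i\lambda_ip_i
\]
for $x\in\F(p)$ with $\|x-x_0\|\le\rho$. Let $U$ be a smaller ball around $x_0$ on which $q<c\rho^2/2$. Suppose that $\F(p)\cap U\ne\emptyset$ and that $(w,p)$ is small. Then the minimum of $q(x)-\langle w,x-x_0\rangle$ over the compact set $\{x\in\F(p)\mid\|x-x_0\|\le\rho\}$ is attained at a point $\hat s(w,p)$ of the open ball. Apply Fact \ref{fact:akkt} at this point and replace the vectors $\lambda^k$ by the bounded ones given by Lemma \ref{lem:bdd}. In the limit, $\hat s(w,p)\in\hat S(w,p)$. By Step 1, $\hat s$ is Lipschitz and $\hat s(0,0)=x_0$.

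\emph{Step 3: existence.} For $p$ as in Step 2 put
\[
\Theta_p(w):=w+(f-\hat f)(\hat s(w,p)).
\]
Then $\hat s(w,p)\in S(\Theta_p(w),p)$. For small $\tau>0$ and $\|w\|,\|w'\|,|p|\le\tau$, estimate \eqref{eq:est} yields
\[
\|w-w'\|\le C'\|\Theta_p(w)-\Theta_p(w')\|,
\]
with $C'$ independent of $p$. By invariance of domain, $\Theta_p$ maps the open ball of radius $\tau$ onto an open set. The boundary of this set lies in the image of the sphere, at distance at least $\tau/C'$ from $\Theta_p(0)$. The set therefore contains the open ball of radius $\tau/C'$ around $\Theta_p(0)$. Since $\|\Theta_p(0)\|=O(|p|)$, for all small $(v,p)$ with $\F(p)\cap U\ne\emptyset$ we find $w$ with $\hat s(w,p)\in S(v,p)$. By \eqref{eq:est}, this point lies in $U$ when $(v,p)$ is small enough, is unique there, and is Lipschitz in $(v,p)$.
\end{proof}

\begin{proposition}\label{prop:ban}
Let $E$ be a Banach space. If (CR) and (SO) hold, then $S$ is Lipschitz stable at $x_0$.
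\end{proposition}

\begin{proof}
The set of all indices is supporting, so CRC holds for it. Let $\Psi:\R^m\times E_2\to E$ and $g_1,\dots,g_n$ be given by Fact \ref{fact:dep}. Define $C^1$ mappings $f_1$, $f_2$, with values in $\R^m$ and $E_2^*$, by
\[
(f_1,f_2)(\xi,\eta,v):=D\Psi(\xi,\eta)^*\big(f(\Psi(\xi,\eta))-v\big).
\]
The equation $G(\Psi(\xi,\eta),\lambda)=v$ is equivalent to
\[
f_1(\xi,\eta,v)+\sum_i\lambda_iDg_i(\xi)=0,\qquad f_2(\xi,\eta,v)=0.
\]
For $\lambda\in\Lambda$ we have $G(x_0,\lambda)=0$, so the derivative of $D\Psi^*G(\Psi,\lambda)$ at $0$ is $D\Psi(0)^*L_\lambda D\Psi(0)$. In particular, $D_\eta f_2(0)$ is the map $u\mapsto(L_\lambda u)|_{E_2}$, an isomorphism by (SO). The equation $f_2=0$ thus has a locally unique $C^1$ solution $\eta(\xi,v)$. Put
\[
\varphi(\xi,v):=f_1(\xi,\eta(\xi,v),v),\qquad X(\xi):=\Psi(\xi,\eta(\xi,0)).
\]

Consider the problem in $\R^m$ with the mapping $\varphi(\cdot,0)$ and the constraint functions $g_i$, and mark its objects with a tilde. For all $\lambda$,
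\begin{equation}\label{eq:red}
D\Psi(\xi,\eta(\xi,0))^*\,G(X(\xi),\lambda)=(\tilde G(\xi,\lambda),0).
\end{equation}
Hence it has the same multipliers, and its asymptotically supporting sets are asymptotically supporting for the original problem. The ranks agree, so it satisfies (CR). Differentiating \eqref{eq:red} shows that a solution $(z,\alpha)$ of its system \eqref{eq:SO} gives the solution $(DX(0)z,\alpha)$ of the original one. As $DX(0)$ is injective and $\tilde E_2=\{0\}$, it satisfies (SO). Let $\tilde s$ be the Lipschitz mapping given by Proposition \ref{prop:fin}.

For small $(\xi,\eta,v,p)$ with $\F(p)$ meeting a small neighbourhood of $x_0$, we conclude that $\Psi(\xi,\eta)\in S(v,p)$ if and only if
\[
\eta=\eta(\xi,v),\qquad\xi=\tilde s\big(\varphi(\xi,0)-\varphi(\xi,v),p\big).
\]
Since $\varphi$ is of class $C^1$, for small $(v,p)$ the right-hand side of the last equation maps a small closed ball into itself. It is $\frac12$-Lipschitz in $\xi$ there, and Lipschitz in $(v,p)$. So it has exactly one fixed point, which is Lipschitz in $(v,p)$.
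\end{proof}

We can now state the characterization.

\begin{theorem}\label{thm:main}
Let $E$ be a Banach space, and let $f$ be of class $C^1$ and $h_1,\dots,h_n$ of class $C^2$ near $x_0\in S(0,0)$. Assume that $f=Dh_0$ or $\dim E<\infty$. In the sense of Definition \ref{def:stab}, the following statements are equivalent:
\begin{enumerate}[(i)]
\item $S$ is Lipschitz-like at $x_0$;
\item $S$ is Lipschitz stable at $x_0$;
\item conditions (CR) and (SO) hold.
\end{enumerate}
If $Df$ and $D^2h_1,\dots,D^2h_n$ are Lipschitz near $x_0$, they are also equivalent to
\begin{enumerate}
\item[(iv)] $S$ is $\omega$-continuous at $x_0$ for some $\omega(t)=o(\sqrt t)$.
\end{enumerate}
When (ii) holds, $s$ is, near $(0,0)$, a continuous selection of finitely many $C^1$ mappings.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iv). By Theorem \ref{thm:nec} and Proposition \ref{prop:so}, (i) implies (iii), and so does (iv) under the additional assumption. By Proposition \ref{prop:ban}, (iii) implies (ii).

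For the last assertion, delete the dependent equations. By Lemma \ref{lem:bdd}, $s(v,p)$ has a multiplier $\mu$ close to a basic $\lambda$, with $B:=J(\mu)\supset J(\lambda)$ independent at $x_0$. Then $\Phi_B(s(v,p),\mu)=(v,p_B)$, and $\Phi_B$ is a local diffeomorphism at $(x_0,\lambda)$ by the proof of Proposition \ref{prop:so}.
\end{proof}

The extra smoothness is needed for (iv), as the unconstrained problem with $h_0(x)=|x|^{5/2}$ shows. The backward shift on $\ell_2$, taken as $f$, shows that (i) need not imply (ii) for nonsymmetric $Df$ in infinite dimensions.

\begin{corollary}\label{cor:all}
Under the general assumptions of Theorem \ref{thm:main}, the following statements are equivalent:
\begin{enumerate}[(i)]
\item $S$ has the usual Aubin property, i.e. it is Lipschitz-like at $x_0$ without the proviso $\F(p')\cap U\neq\emptyset$;
\item for some neighbourhood $U$ of $x_0$, the mapping $S(\cdot)\cap U$ is single-valued and Lipschitz on a full neighbourhood of $(0,0)$;
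\item MFCQ and (SO) hold, and CRC holds for every $J$ containing $J(\lambda)$ for some $\lambda\in\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (ii) implies (i). Assume (i), and let $\nu$ be signed with $\sum_i\nu_ia_i=0$. There are $x_t\in\F(-t\nu)$ with $\|x_t-x_0\|=O(t)$. Then $t|\nu|_2^2\le-\sum_i\nu_ih_i(x_t)=O(t^2)$, so $\nu=0$. Thus each statement implies MFCQ. Under MFCQ, $\F(p)$ meets any given neighbourhood of $x_0$ for all small $p$. It remains to apply Theorem \ref{thm:main} and Remark \ref{rem:mfcq}.
\end{proof}

For minimizers, (SO) becomes the strong second-order sufficient condition.

\begin{corollary}\label{cor:min}
Let $h_0,\dots,h_n$ be of class $C^2$ and let $x_0\in S(0,0)$ be a local minimizer of $h_0$ on $\F(0)$. Then $S$ is Lipschitz stable at $x_0$ if and only if (CR) holds and for every $\lambda\in\Lambda$ there is $c>0$ such that
\begin{equation}\label{eq:ssosc}
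\langle L_\lambda u,u\rangle\ge c\|u\|^2,\qquad u\in E_{J(\lambda)}.
\end{equation}
\end{corollary}

\begin{proof}
If \eqref{eq:ssosc} holds, then $L_\lambda$ defines an equivalent Hilbert norm on $E_2$, so it is invertible on $E_2$. Pairing \eqref{eq:SO} with $u$ completes the proof of (SO).

Conversely, let $S$ be Lipschitz stable. Then (CR) and (SO) hold. By Lemma \ref{lem:hess} we may assume that $I_0$ is independent at $x_0$ and $\lambda$ is basic. All constraints vanish on the manifold $\Psi(0,\cdot)$ from the proof of Proposition \ref{prop:ban}, which is tangent to $E_2$. Hence $L_\lambda$ is positive semidefinite on $E_2$. The Cauchy--Schwarz inequality gives
\[
\|(L_\lambda u)|_{E_2}\|^2\le\|L_\lambda\|\,\langle L_\lambda u,u\rangle,\qquad u\in E_2,
\]
so invertibility implies coercivity on $E_2$. Extend $J(\lambda)$ by a set $N$ to a basis of all the indices. With $u_j$ as in \eqref{eq:M},
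\[
E_{J(\lambda)}=E_2\oplus\operatorname{span}\{u_j\mid j\in N\},
\]
and the summands are $L_\lambda$-orthogonal. On the second one the form has the symmetric matrix $M_N$, whose principal minors are positive. This proves \eqref{eq:ssosc}.
\end{proof}

\begin{example}
Without MFCQ, the asymptotically supporting sets in (CR) cannot be replaced by the supporting ones. Let $E=\R^2$, $x_0=0$, $I_0=\emptyset$ and
\[
h_0(x)=-x_1+\tfrac12\|x\|^2,\quad h_1(x)=x_2,\quad h_2(x)=-x_2+\theta(x_1),\quad h_3(x)=x_1,
\]
where $\theta(t)=t^2$ or $\theta(t)=-t^3$. In both cases $\Lambda=\{(t,t,1)\mid t\ge0\}$, condition \eqref{eq:ssosc} holds, and CRC holds for every set containing $3$.

For $\theta(t)=t^2$ the set $\{1,2\}$ is asymptotically supporting: take the points $(1/k,0)$ and $\lambda^k=(k/2,k/2,0)$. Its rank is not constant, so $S$ is not Lipschitz-like.

For $\theta(t)=-t^3$ and signed $\lambda$ with $\lambda_3=0$, the first component of $G(x,\lambda)$ is at most $x_1-1$. So every asymptotically supporting set contains $3$, and $S$ is Lipschitz stable. Here $\F(0)=\{0\}$ while the linearized cone is a half-line, so even the Abadie condition fails.
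\end{example}

\section{Relaxed constant rank constraint qualification and projections}\label{sec:proj}

As an application we characterize RCRCQ itself. Let $E$ be a Hilbert space, identified with $E^*$, and let $x_0\in\F(0)$. Denote by $P(v,p)$ the set of points of $\F(p)$ nearest to $x_0+v$. No convexity is assumed. We use Definition \ref{def:stab} with $P$ in place of $S$.

\begin{theorem}\label{thm:proj}
Let $E$ be a Hilbert space and let $h_1,\dots,h_n$ be of class $C^2$ near $x_0\in\F(0)$. The following statements are equivalent:
\begin{enumerate}[(i)]
\item RCRCQ holds at $x_0$;
\item $P$ is Lipschitz stable at $x_0$;
\item $P$ is $\omega$-continuous at $x_0$ for some $\omega(t)=o(\sqrt t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f(x)=x-x_0$. Then $0\in\Lambda$, so (CR) is RCRCQ. We first observe the following.
\begin{itemize}
\item[$(*)$] If $x\in S(v,p)$ has a multiplier $\mu$, and $\|x-x_0\|$, $\|v\|$, $|\mu|$ are small enough, then $P(v,p)=\{x\}$.
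\end{itemize}
Indeed, the function $z\mapsto\frac12\|z-x_0-v\|^2+\sum_i\mu_i(h_i(z)-p_i)$ is strongly convex on a fixed ball around $x_0$ and is stationary at $x$. So $x$ is the unique nearest point of $\F(p)$ in this ball, and the points outside the ball are farther away.

(i)$\implies$(ii). The multiplier $0$ is nonsingular, so (SO) holds by Lemma \ref{lem:hess}, and $S$ is Lipschitz stable. After deleting the dependent equations, $0$ is the only basic multiplier. By Lemma \ref{lem:bdd}, $s(v,p)$ has a small multiplier, and $(*)$ applies.

(ii)$\implies$(iii) is clear.

(iii)$\implies$(i). By $(*)$, Lemma \ref{lem:core} and its proof remain valid for $P$, provided the vectors $\lambda^k$ are small. Apply it with $J=I_0$ and $\lambda^k=0$. Its conclusion is impossible, since equations are always active. Hence CRC holds for $I_0$. We may delete the dependent equations, because for small $U$ and $\delta$ the nearest points lie close to $x_0$.

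Now repeat Step 2 of the proof of Theorem \ref{thm:nec} for any $J\supset I_0$, with $\lambda=0$ and $\varepsilon$ small. By \eqref{eq:indep}, the active gradients at the nearest point $x_k'$ are linearly independent. So $x_k'$ has a multiplier by the classical Lagrange rule, and the same contradiction follows.
\end{proof}

By Example \ref{ex:sharp}, statement (iii) cannot be weakened to H\"older continuity of order $1/2$, even for convex quadratic constraints satisfying Slater's condition.

\begin{remark}
Suppose that $h_0,\dots,h_n$ depend also on a parameter $z\in\R^l$ and are jointly of class $C^2$. Regard $z$ as a variable and add the equations $z=p'$. This adds $l$ to the rank of every family of partial gradients, and the new multipliers absorb the $z$-components of the stationarity condition. Theorems \ref{thm:main} and \ref{thm:proj} then characterize stability with respect to $(v,p,z)$. The ranks in (CR) and RCRCQ become those of $D_xh_i(x,z)$, with both $x$ and $z$ varying.
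\end{remark}

\end{document}
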